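# The Exact Cost of Mixing Time in Non-Convex Optimization with Markovian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how fast a stationary point of a smooth non-convex objective can be found from $T$ steps of a Markov chain, when each sample yields one stochastic gradient. Dorfman and Levy (2022) obtained the rate $\tilde O((\tau/T)^{1/4})$ without knowing the mixing time $\tau$. We prove that **(i)** under their assumptions, only the logarithms can be removed, and **(ii)** if the individual losses are smooth, the optimal rate is $T^{-1/4}+(\tau/T)^{1/3}$, so mixing times up to $T^{1/4}$ cost only a constant factor. Both statements follow from one minimax formula. Our lower bounds hold for all randomized algorithms, and the matching algorithm does not know $\tau$.

## 1. Introduction

Many learning problems ask for a point with small gradient of a non-convex objective

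$$F(w)=\mathbb E_{z\sim\mu}[f(w;z)],\qquad w\in\mathbb R^d .$$

Suppose the data $z_1,z_2,\dots$ form a Markov chain with stationary law $\mu$ and mixing time at most $\tau$. At time $t$ the learner chooses $w_t$ and observes $\nabla f(w_t;z_t)$. How many steps are needed to find $\hat w$ with $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$?

With independent data, SGD needs $O(\epsilon^{-4})$ steps. The MAG algorithm of Dorfman and Levy (2022) needs $\tilde O(\tau\epsilon^{-4})$ steps on Markovian data, and is not told $\tau$. Later dimension-free analyses of this model arrive at the same product, even when every loss is smooth (Table 1). The product looks unavoidable, since a chain can repeat each sample $\tau$ times.

In this work, we show that the answer depends on how the gradient noise varies with $w$. If only $F$ is assumed smooth, the complexity is $\Theta(\tau\epsilon^{-4})$, even for bounded objectives with bounded stochastic gradients. If the losses are smooth, it is

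$$\Theta\big(\epsilon^{-4}+\tau\epsilon^{-3}\big).$$

This improves on the known bounds by a factor of $\min\{\tau,1/\epsilon\}$. Theorems 3.3 and 4.3 give the dependence on all problem parameters, with no logarithmic gap. Theorem 5.1 shows that any Hölder continuity of the noise removes $\tau$ from the $\epsilon^{-4}$ term.

**Table 1.** Samples needed for $\mathbb E\|\nabla F(\hat w)\|\le\epsilon$, with one gradient per sample.

| Method | Smoothness of | Oblivious to $\tau$ | Samples |
|---|---|---|---|
| MAG (Dorfman and Levy, 2022) | $F$ | yes | $\tilde O(\tau\epsilon^{-4})$ |
| Randomized GD (Beznosikov et al., 2023) | $F$ | no | $\tilde O(\tau\epsilon^{-4})$ |
| MC-SGD (Even, 2023) | each loss | no | $\tilde O(\tau\epsilon^{-4})$ |
| This work, upper and lower bound | $F$ | yes | $\Theta(\tau\epsilon^{-4})$ |
| This work, upper and lower bound | each loss | yes | $\Theta(\epsilon^{-4}+\tau\epsilon^{-3})$ |

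Technically, the upper bound comes from querying two nearby points in random order. The error in the resulting gradient difference splits into a large uncorrelated part and a small part that carries all the dependence. The lower bound comes from a periodic function whose stages must be solved one after another, each with fresh draws from $\mu$.

### 1.1. Related Work

For convex problems, Duchi et al. (2012) proved the lower bound $\Omega(\sqrt{\tau/T})$ by repeating samples, a device we reuse. Beznosikov et al. (2023) showed that $\tau$ also multiplies the leading term for strongly convex problems. For non-convex problems, Even (2023) and Sun and Wei (2025) gave lower bounds in terms of hitting times.

Variance reduction attains $\epsilon^{-3}$ when each sample can be evaluated at two points (Fang et al., 2018; Zhou et al., 2018). Peng (2026) develops a Markovian version. That paper also describes the earlier MaC-SPIDER, which has complexity $O(\tau\mu_{\min}^{-1/2}\epsilon^{-3})$ and comes with a hitting-time lower bound. These methods need the second evaluation, which our model does not provide.

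The closest phenomenon was found by Prokhorov et al. (2026): for zeroth-order strongly convex optimization, random directions replace a factor $d\tau$ by $d+\tau$. Our Lemma 3.1 uses a similar variance decomposition. Randomizing queries to neutralize noise goes back at least to Polyak and Tsybakov (1990). Binary trees of gradient differences come from private optimization (Asi et al., 2021; Arora et al., 2023).

Our hard functions borrow the chain structure and monotonicity argument of Carmon et al. (2020), and the smooth progress indicator of Arjevani et al. (2023). The noise in the latter paper consists of rare spikes that grow as $\epsilon\to0$. It violates the bounded-gradient assumption of Dorfman and Levy, so we need a different construction.

## 2. Background

### 2.1. Markov Chains and Mixing Time

The data form an ergodic time-homogeneous chain on a finite set $\Omega$, with an arbitrary initial law. Let $d_{\rm mix}(t)=\max_z\|P^t(z,\cdot)-\mu\|_{\rm TV}$. The mixing time is at most the integer $\tau\ge1$ if $d_{\rm mix}(\tau)\le1/4$. The function $d_{\rm mix}$ is non-increasing and then satisfies $d_{\rm mix}(k\tau)\le2^{-k}$ (Levin and Peres, 2017, Chapter 4). Hence $\sum_{t\ge1}d_{\rm mix}(t)\le2\tau$.

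The following estimate is standard.

**Lemma 2.1.** *Let $h:\Omega\to\mathbb R^d$ satisfy $\mathbb E_\mu h=0$ and $\|h\|\le a$. For every stride $s\ge1$,*

$$\mathbb E\Big\|\frac1n\sum_{i=0}^{n-1}h(z_{t+is})\Big\|^2\le\frac{\kappa_sa^2}{n},\qquad \kappa_s:=1+\frac{8\tau}{s}.$$

*Proof.* A cross term at lag $js$ has expectation at most $2a^2d_{\rm mix}(js)$. By monotonicity, $\sum_{j\ge1}d_{\rm mix}(js)\le2\tau/s$. Expanding the square gives the claim. ∎

By the Markov property, the lemma also holds when $h$ is determined by the history before time $t$.

For lower bounds we use the *sticky chain*. It starts from $\mu$. At each step it redraws its state from $\mu$ with probability $\min\{1,2/\tau\}$, and otherwise stays put. Its mixing time is at most $\tau$, and the number $K_T$ of draws up to time $T$ satisfies $\mathbb EK_T\le1+2T/\tau$.

### 2.2. Notations and Assumptions

Vector norms are Euclidean, matrix norms are operator norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants. The losses are differentiable, and the *noise* is $e(w;z)=\nabla f(w;z)-\nabla F(w)$.

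**Assumption 2.2 (Smooth objective).** $\nabla F$ is $L$-Lipschitz and $F(0)-\inf F\le\Delta$.

**Assumption 2.3 (Bounded noise).** $\|e(w;z)\|\le\sigma$ for all $w,z$.

**Assumption 2.4 (Lipschitz noise).** Every $e(\cdot;z)$ is $\ell$-Lipschitz.

Here $\Delta,L,\sigma>0$ and $\ell\in[0,\infty]$. Taking $\ell=\infty$ drops the last assumption, and $L$-smooth losses satisfy it with $\ell=2L$. The parameter $\ell$ corresponds to Hessian similarity in federated learning (Karimireddy et al., 2021).

Let $\mathcal P(\Delta,L,\sigma,\ell,\tau)$ be the class of such problems, in all dimensions, with mixing time at most $\tau$. An *algorithm* chooses $w_1,\dots,w_T$ and an output $\hat w$, using only its own coins and the gradients observed so far. The *minimax error* is the smallest worst-case value of $\mathbb E\|\nabla F(\hat w)\|$ over algorithms. We will show that it is governed by $\mathcal R=\epsilon_0+\epsilon_1+\epsilon_2$, where

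$$\epsilon_0=\Big(\frac{\Delta L\sigma^2}{T}\Big)^{1/4},\qquad \epsilon_1=\sigma\sqrt{\frac\tau T},\qquad \epsilon_2=\min\Big\{\Big(\frac{\Delta\ell\sigma\tau}{T}\Big)^{1/3},\Big(\frac{\Delta L\sigma^2\tau}{T}\Big)^{1/4}\Big\}.$$

## 3. ROPE: Combining Randomly Ordered Pair Estimation with Dyadic Tracking

This section presents our algorithm, ROPE. Its guarantee is Theorem 3.3.

**Randomly Ordered Pairs:** To estimate $\nabla F(x)-\nabla F(y)$, read $2n$ samples at stride $s$ and group them into successive pairs $(z^{(i)},\tilde z^{(i)})$. Draw independent uniform signs $\zeta_i$, and let $D_n(x,y)$ be the average of

$$D^{(i)}=\begin{cases}\nabla f(x;z^{(i)})-\nabla f(y;\tilde z^{(i)}),&\zeta_i=1,\\ \nabla f(x;\tilde z^{(i)})-\nabla f(y;z^{(i)}),&\zeta_i=-1.\end{cases}$$

Each sample is queried once.

**Lemma 3.1.** *If $x,y$ are determined before the batch and $\|x-y\|\le r$, then*

$$\big\|D_n(x,y)-(\nabla F(x)-\nabla F(y))\big\|_{L^2}\le\ell r\sqrt{\frac{\kappa_s}{2n}}+\frac{2\sigma}{\sqrt n}.$$

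*Proof.* Put $h_\pm(z)=e(x;z)\pm e(y;z)$. The error of $D^{(i)}$ equals

$$\frac{h_-(z^{(i)})+h_-(\tilde z^{(i)})}2+\zeta_i\,\frac{h_+(z^{(i)})-h_+(\tilde z^{(i)})}2 .$$

Lemma 2.1 with $a=\ell r$ bounds the average of the first terms. Given $x$, $y$ and the entire chain, the second terms are independent, centered, and of norm at most $2\sigma$. ∎

**Dyadic Tracking:** Adding up differences between consecutive iterates would accumulate the $2\sigma/\sqrt n$ errors. We therefore arrange the differences in a binary tree.

> **Algorithm 1.** Input: number of epochs $R$, epoch length $q=2^J$, batch parameter $b$, stride $s$.
>
> Set $N=Rq$, $\eta=\sqrt{\Delta/(LN)}$, $x_0=0$ and $n_j=\lceil b\,2^{\,j-\min\{j,J-j\}/2}\rceil$.
>
> For $i=0,\dots,N-1$, reading samples at stride $s$:
> 1. If $q$ divides $i$, let $g_i$ be the average of $bq$ gradients at $x_i$.
> 2. Otherwise, let $2^j$ be the largest power of two dividing $i$, and set $g_i=g_{i-2^j}+D_{n_j}(x_i,x_{i-2^j})$.
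> 3. Set $x_{i+1}=x_i-\eta g_i/\|g_i\|$, with $0/0=0$.
>
> Return a uniformly random point $\bar x$ among $x_0,\dots,x_{N-1}$.

**Lemma 3.2.** *Algorithm 1 reads at most $9bN$ samples. If $q=1$ or $\ell\eta q\le\sigma$, then*

$$\mathbb E\|\nabla F(\bar x)\|\lesssim\sqrt{\frac{\Delta L}N}+\frac\sigma{\sqrt b}+\sigma\sqrt{\frac{\tau}{sbq}} .$$

*Proof.* An epoch has $q/2^{j+1}$ indices of each level $j<J$. It therefore reads at most

$$bq+q\sum_{j<J}\big(b2^{-j/2}+b2^{-(J-j)/2}+2^{-j}\big)\le9bq$$

samples.

Passing from $i$ to $i-2^j$ clears the lowest nonzero binary digit of $i$. So $g_i$ is one plain average plus at most one difference estimator per level. The two points in a level-$j$ estimator are within distance $2^j\eta$. We have both $n_j\ge b2^{j-(J-j)/2}$ and $n_j\ge b2^{j/2}$. Lemmas 2.1 and 3.1 and the triangle inequality in $L^2$ give

$$\begin{aligned}\|g_i-\nabla F(x_i)\|_{L^2}&\le\sigma\sqrt{\frac{\kappa_s}{bq}}+\sum_{j<J}\Big(\ell\eta q\sqrt{\frac{\kappa_s}{2bq}}\,2^{-(J-j)/4}+\frac{2\sigma}{\sqrt b}\,2^{-j/4}\Big)\\&\le5\sigma\sqrt{\frac{\kappa_s}{bq}}+\frac{13\sigma}{\sqrt b}.\end{aligned}\tag{1}$$

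We finish with the usual analysis of normalized steps (cf. Cutkosky and Mehta, 2020). For all vectors $u,g$ we have $\langle u,g/\|g\|\rangle\ge\|u\|-2\|g-u\|$. By smoothness,

$$F(x_{i+1})\le F(x_i)-\eta\|\nabla F(x_i)\|+2\eta\|g_i-\nabla F(x_i)\|+L\eta^2/2 .$$

Summing over $i$ yields

$$\mathbb E\|\nabla F(\bar x)\|\le\tfrac32\sqrt{\Delta L/N}+2\max_i\|g_i-\nabla F(x_i)\|_{L^2}.\tag{2}$$

Substituting (1) proves the lemma. ∎

**Adapting to the Mixing Time:** A slower chain calls for fewer epochs. Runs with fewer epochs also need fewer queries, so all of them fit on disjoint subsequences of one trajectory.

> **Algorithm 2 (ROPE).** Input: $T,\Delta,L,\sigma,\ell$. If $T<22$, return $0$.
>
> 1. Let $N_0$ be the largest power of two not exceeding $\min\{T/22,\max\{1,\sqrt{\Delta LT}/\sigma\}\}$. Set $b=\lfloor T/(22N_0)\rfloor$ and $\eta_0=\sqrt{\Delta/(LN_0)}$.
> 2. Let $q_0$ be the largest power of two in $[1,N_0]$ with $\ell\eta_0q_0\le\sigma$, or $1$ if there is none. Write $N_0/q_0=2^K$.
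> 3. For $k=0,\dots,K$, set $R_k=2^{K-k}$, $q_k=\max\{1,2^{-k}q_0\}$, $N_k=R_kq_k$ and $s_k=2N_0/N_k$. Concurrently for all $k$, run Algorithm 1 with input $(R_k,q_k,b,s_k)$ on the times $t\equiv s_k/2\pmod{s_k}$. Call the outputs $\bar x_k$.
> 4. After time $18bN_0$, set $y_0=\bar x_0$. For $k=1,\dots,K$, average $bN_0/R_k$ consecutive gradients at $y_{k-1}$, and then as many at $\bar x_k$. Let $y_k$ be the point whose average has smaller norm.
> 5. Return $\hat w=y_K$.

**Theorem 3.3.** *For every $\tau$ and every problem in $\mathcal P(\Delta,L,\sigma,\ell,\tau)$, ROPE uses at most $T$ steps of the chain and satisfies*

$$\mathbb E\|\nabla F(\hat w)\|\lesssim\mathcal R+\sqrt{\Delta L/T}.$$

*Proof.* For $T<22$, use $\|\nabla F(0)\|\le\sqrt{2\Delta L}$. Otherwise $T/44\le bN_0\le T/22$.

The strides $s_k$ are distinct powers of two, so the residue classes are disjoint. Run $k$ ends by time $9bN_ks_k=18bN_0$, and Step 4 takes at most $4bN_0$ steps. The total is at most $T$.

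Note that $N_k=\max\{R_k,4^{-k}N_0\}$. If $q_k>1$, run $k$ has step size $2^k\eta_0$, and $\ell\,2^k\eta_0\,q_k=\ell\eta_0q_0\le\sigma$. Thus Lemma 3.2 applies to every run, with $s_kbq_k\asymp T/R_k$.

Let $\delta_k$ be the sum of the norms of the two estimation errors in comparison $k$. Then

$$\|\nabla F(y_k)\|\le\min\{\|\nabla F(y_{k-1})\|,\|\nabla F(\bar x_k)\|\}+\delta_k .$$

By Lemma 2.1, $\mathbb E\delta_k\lesssim\epsilon_1\sqrt{R_k}$, and these bounds decrease geometrically in $k$. Hence, for every $k$,

$$\mathbb E\|\nabla F(\hat w)\|\lesssim\sqrt{\Delta L/N_k}+\sigma/\sqrt b+\epsilon_1\sqrt{R_k}.\tag{3}$$

The choice of $N_0$ gives $\sigma/\sqrt b\lesssim\epsilon_0+\epsilon_1$ and $\sqrt{\Delta L/N_0}\lesssim\epsilon_0+\sqrt{\Delta L/T}$. Define

$$R^*=\Big(\frac{\epsilon_2}{\epsilon_1}\Big)^2=\min\Big\{\Big(\frac{\Delta\ell}{\sigma\epsilon_1}\Big)^{2/3},\frac{\sqrt{\Delta L}}{\epsilon_1}\Big\}.$$

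If $R_0\le\max\{1,R^*\}$, then (3) with $k=0$ proves the theorem.

Otherwise, choose $k$ with $\max\{1,R^*\}\le R_k\le2\max\{1,R^*\}$, so that $\epsilon_1\sqrt{R_k}\lesssim\epsilon_1+\epsilon_2$. In this case $q_0<N_0$, and therefore $2\ell\eta_0q_0>\sigma$. It follows that

$$\sqrt{\frac{\Delta L}{N_k}}=\min\Big\{\frac{\Delta}{\eta_0q_0R_k},\sqrt{\frac{\Delta L}{R_k}}\Big\}\le2\min\Big\{\frac{\Delta\ell}{\sigma R^*},\sqrt{\frac{\Delta L}{R^*}}\Big\}\le2\epsilon_2 .$$

For the last step, the entry corresponding to the active branch of $R^*$ equals $\epsilon_1\sqrt{R^*}=\epsilon_2$. Now apply (3). ∎

ROPE's behavior is unchanged when $f$ is multiplied by a positive constant. So if it is run with all four inputs $\Delta,L,\sigma,\ell$ set to $1$, its error for $\tau\le T$ is still $O(T^{-1/4}+(\tau/T)^{1/3})$ times the largest of their true values.

## 4. Matching Lower Bounds

We first state two hard families at unit scale. Below, $C_0\ge1$ and $c_0>0$ are absolute constants, and $N,n$ are arbitrary positive integers.

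**Lemma 4.1.** *Suppose $Nn\ge4+8T/\tau$. For every algorithm there is a problem in $\mathcal P(2C_0N,C_0,C_0\sqrt n,C_0\sqrt n,\tau)$, with $|F|\le C_0N$ everywhere, on which $\mathbb E\|\nabla F(\hat w)\|\ge c_0$.*

*Proof Sketch.* The variables form $N$ blocks, each with a hidden vector of phases. A block affects the gradient only once the query correlates with the phases of the preceding block. In the first unsolved block, the loss depends on the hidden phases only through a noisy copy stored in the current sample. Further queries to that sample reveal nothing beyond this copy, so each block costs $n$ redraws of the sticky chain. The full proof is in Appendix B.

The second family concerns independent data only. Drori and Shamir (2020) proved bounds of this type for SGD. For completeness, Appendix C proves the version we need.

**Lemma 4.2.** *Suppose $Nn\ge T$. For every algorithm there is a problem in $\mathcal P(2C_0N,C_0,C_0\sqrt n,0,1)$ on which $\mathbb E\|\nabla F(\hat w)\|\ge c_0$.*

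**Theorem 4.3.** *For every algorithm, even one that knows $\tau$, some problem in $\mathcal P(\Delta,L,\sigma,\ell,\tau)$ has*

$$\mathbb E\|\nabla F(\hat w)\|\gtrsim\min\{\mathcal R,\sigma,\sqrt{\Delta L}\}.$$

*Consequently, the minimax error is $\Theta(\mathcal R)$ whenever $\mathcal R\le\min\{\sigma,\sqrt{\Delta L}\}$.*

*Proof.* Replacing $f$ by $\lambda r f(\cdot/r;z)$ multiplies gradients by $\lambda$. It maps the parameters $(\Delta,L,\sigma,\ell)$ to $(\lambda r\Delta,\lambda L/r,\lambda\sigma,\lambda\ell/r)$. We apply this scaling to the two lemmas with

$$n=\Big\lfloor\frac{\sigma^2}{C_0^2\lambda^2}\Big\rfloor,\qquad N=\Big\lfloor\frac{\Delta}{2C_0\lambda r}\Big\rfloor .$$

Let $c>0$ be a small absolute constant. It suffices to treat the largest of the three terms of $\mathcal R$.

*The term $\epsilon_2$.* If $\epsilon_2\ge\epsilon_1$, then $\epsilon_2^3\le\Delta\ell\epsilon_1^2/\sigma$ implies $\epsilon_2\le\Delta\ell/\sigma$. This last inequality is all we use, and it is automatic when $\ell=\infty$. Take $\lambda=c\min\{\epsilon_2,\sigma,\sqrt{\Delta L}\}$ and $r=\max\{C_0\lambda/L,\sigma/\ell\}$. For small $c$ we have $N\ge1$, $n\ge8$, and

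$$Nn\ge\frac1{8C_0^4}\min\Big\{\frac{\Delta L\sigma^2}{\lambda^4},\frac{\Delta\ell\sigma}{\lambda^3}\Big\}\ge\frac{T}{8C_0^4c^3\tau}\ge\frac{16T}\tau .$$

So Lemma 4.1 applies. The scaled problem lies in the class, satisfies $|F|\le\Delta/2$, and forces error $c_0\lambda$.

*The term $\epsilon_0$.* Take $\lambda=c\min\{\epsilon_0,\sigma,\sqrt{\Delta L}\}$ and $r=C_0\lambda/L$. Then $N,n\ge1$ and $Nn\ge\Delta L\sigma^2/(8C_0^4\lambda^4)\ge T$. Lemma 4.2 forces error $c_0\lambda$.

*The term $\epsilon_1$.* Let $\gamma=\frac15\min\{1,\sqrt{\tau/T},\sqrt{\Delta L}/\sigma\}$ and $f(w;z)=\frac L2w^2-\frac\sigma2zw$. Consider the two sticky chains on $\{\pm1\}$ with stationary means $\pm\gamma$. Both problems lie in the class. The KL divergence between their trajectories is at most $4\gamma^2\,\mathbb EK_T\le1/2$, so their total variation distance is at most $1/2$. At every point, the two gradient norms add up to at least $\sigma\gamma$. One of the two problems therefore has expected error at least $\sigma\gamma/4$.

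Finally, $\epsilon_0\le\sigma$ implies $\sqrt{\Delta L/T}\le\epsilon_0$, so Theorem 3.3 gives the matching upper bound. ∎

**Corollary 4.4.** *Let $\tau\le T$.*

*(i) Under the non-convex assumptions of Dorfman and Levy with unit constants ($F$ is $1$-smooth, $|F|\le1$ and $\|\nabla f\|\le1$), the minimax error is $\Theta((\tau/T)^{1/4})$.*

*(ii) For $1$-smooth losses with $\Delta=\sigma=1$, the minimax error is $\Theta(T^{-1/4}+(\tau/T)^{1/3})$.*

*Both rates are attained without knowledge of $\tau$.*

*Proof.* (i) The class is contained in $\mathcal P(2,1,2,\infty,\tau)$. For the lower bound, use the $\epsilon_2$ instance above with $(\Delta,L,\sigma,\ell)=(\frac18,1,\frac12,\infty)$. It has $|F|\le1/16$, so $\|\nabla F\|\le\sqrt{2(F-\inf F)}\le1/2$ and $\|\nabla f\|\le1$.

(ii) The class lies between $\mathcal P(1,\frac12,1,\frac12,\tau)$ and $\mathcal P(1,1,1,2,\tau)$. ∎

## 5. Extension to Hölder-Continuous Noise

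The two rates in Corollary 4.4 are the ends of a continuous range. Let $\Delta=L=\sigma=1$, and replace Assumption 2.4 by

$$\|e(w;z)-e(w';z)\|\le\|w-w'\|^\nu,\qquad \nu\in(0,1].\tag{4}$$

**Theorem 5.1.** *Let $\tau\le T$ and $\bar\nu=\min\{\nu,1/2\}$. Up to powers of $\log T$, the minimax error under (4) is*

$$T^{-1/4}+(\tau/T)^{1/(4-2\bar\nu)} .$$

*The upper bound is attained by an algorithm that knows neither $\tau$ nor $\nu$.*

*Proof.* Let $r\le1$. Noise that is bounded by $r^\nu/2$ and is $r^{\nu-1}$-Lipschitz satisfies (4), so Theorem 4.3 applies with these values of $\sigma$ and $\ell$. Taking $r=1$ gives the lower bound $T^{-1/4}+(\tau/T)^{1/3}$. For $\nu<1/2$, taking $r=(\tau/T)^{1/(4-2\nu)}$ gives $\epsilon_2\asymp r\le2\sigma$, and hence the lower bound $r$.

For the upper bound, we may assume that $T$ exceeds an absolute constant. Let $J^*=1+\lfloor\frac14\log_2T\rfloor$. For $J=0,\dots,J^*-1$ in turn, run Algorithm 1 with

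$$R=q=2^J,\qquad s=1,\qquad b=\big\lfloor T/(2(J^*)^24^J)\big\rfloor,$$

and with the batch sizes changed to $n_j=b2^j$. A run reads $(J+1)b4^J$ samples, so together the runs read at most $T/2$.

Here $\eta=2^{-J}$. Lemma 3.1 holds with $r^\nu$ in place of $\ell r$, and $(2^j\eta)^\nu\le\eta^{\bar\nu}2^{j/2}$ for $j\le J$. So the plain average, and the dependent part of each level, each contribute $O(\eta^{\bar\nu}\sqrt{\tau/b})$ to the $L^2$ error. The remaining parts sum to $O(1/\sqrt b)$. By (2), the run has expected error

$$\tilde O\Big(\eta+\frac1{\eta\sqrt T}+\eta^{\bar\nu-1}\sqrt{\frac\tau T}\Big).$$

Some run has $\eta$ within a factor of two of $\max\{T^{-1/4},(\tau/T)^{1/(4-2\bar\nu)}\}$, and it attains the claimed rate. Split the remaining samples evenly among the $J^*$ outputs, and return the one whose average gradient has the smallest norm. By Lemma 2.1, this adds $\tilde O(\sqrt{\tau/T})$. ∎

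## 6. Conclusion

The non-convex rate of MAG is optimal up to logarithms under its own assumptions. Continuity of the noise permits a polynomial improvement, and Theorems 3.3 and 4.3 determine its size for Lipschitz noise. Not knowing the mixing time costs only a constant factor there.

Our lower bounds concern black-box gradient access, and they use high dimension and large state spaces. The objective behind the $T^{-1/4}$ term of Corollary 4.4(ii) is bounded below but not above. We have not proved that term necessary for smooth losses when $|F|$ is bounded.

## A. Smooth Cutoffs

For $a<b$, fix a smooth non-decreasing function $S_{a,b}$ that equals $0$ on $(-\infty,a]$ and $1$ on $[b,\infty)$. Let $\Xi=1-S_{1/2,1}$.

Call a smooth function *tame* if its value, gradient and Hessian are bounded by absolute constants. Tameness is preserved by sums and products of boundedly many terms, and by composition with a fixed smooth function of one variable.

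**Lemma A.1.** *If $\gamma_1,\dots,\gamma_k$ are uniformly tame and depend on mutually orthogonal subspaces, then $\Xi(\sum_j\gamma_j^2)$ is tame, uniformly in $k$.*

*Proof.* Let $S=\sum_j\gamma_j^2$. By orthogonality, $\|\nabla S\|^2=4\sum_j\gamma_j^2\|\nabla\gamma_j\|^2\lesssim S$. The Hessian of $S$ is block diagonal with bounded blocks. Since $\Xi'$ and $\Xi''$ vanish on $[1,\infty)$, the chain rule gives the claim. ∎

## B. Proof of Lemma 4.1

Set $m=\lceil512\ln(4N(T+1))\rceil$, $\beta=(512n)^{-1/2}$ and $\Theta=\{2\pi j/32:0\le j<32\}$. Points $x=(x_{ik})$ consist of $N$ blocks of length $m$. Define

$$\chi=S_{\cos(\pi/32),\,\cos(\pi/64)},\qquad\Psi=S_{1/4,1/3},\qquad\Gamma=S_{1/6,1/5}.$$

**The objective.** For $\theta\in\Theta^{N\times m}$, put

$$c_{ik}=\cos(\sqrt m\,x_{ik}-\theta_{ik}),\qquad u_i=\frac1m\sum_kc_{ik},\qquad p_i^\pm=\frac1m\sum_k\chi(\pm c_{ik}),\qquad p_i=p_i^++p_i^-,$$

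$$F_\theta=u_1+\sum_{i=2}^N\Big[\Psi(p_{i-1}^+)(u_i+1)+\Psi(p_{i-1}^-)(u_i-1)\Big].$$

Write $a_i$ for the coefficient of $u_i$. Thus $a_1=1$, and $a_i=\Psi(p_{i-1}^+)+\Psi(p_{i-1}^-)$ for $i\ge2$.

**The losses.** Let $\Omega=\Theta^{N\times m}$. Under $\mu_\theta$, the entries of $z$ are independent, with

$$\mathbb P(z_{ik}=\vartheta)=\frac{1+2\beta\cos(\vartheta-\theta_{ik})}{32}.$$

The data follow the sticky chain for $\mu_\theta$. Define

$$\hat u_i=\frac1{\beta m}\sum_k\cos(\sqrt m\,x_{ik}-z_{ik}),\qquad\Lambda_i=\Xi\Big(\sum_{j\ge i}\Gamma(p_j)^2\Big),$$

$$f_\theta(x;z)=F_\theta(x)+\sum_{i=1}^Na_i\Lambda_i(\hat u_i-u_i).\tag{5}$$

For every $y$ we have $\mathbb E\cos(y-z_{ik})=\beta\cos(y-\theta_{ik})$. Hence $\mathbb E\hat u_i=u_i$ and $\mathbb Ef_\theta=F_\theta$.

**Lemma B.1.** *We have $|F_\theta|\lesssim N$ and $\|\nabla^2F_\theta\|\lesssim1$. The noise has norm and Lipschitz constant $O(\sqrt n)$.*

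*Proof.* A function $\frac1m\sum_kh_k(\sqrt m\,x_{ik})$ has gradient norm at most $\max_k\|h_k'\|_\infty$ and Hessian norm at most $\max_k\|h_k''\|_\infty$. So $u_i$, $p_i^\pm$ and $\beta\hat u_i$ are tame. Each summand of $F_\theta$ is therefore tame, and it involves at most two adjacent blocks. Separating even and odd $i$ bounds the Hessian.

By Lemma A.1, each summand in (5) is $1/\beta$ times a tame function. It remains to show that at most one of them is nonzero near any given point. Let $i\ge2$ be the largest index with $p_{i-1}>1/5$, or let $i=1$ if there is none. Near the point, $\Lambda_j=0$ for $j<i$ and $a_j=0$ for $j>i$. ∎

Say that $x$ *opens* block $i$ if $|c_{ik}|>\cos(\pi/32)$ for more than $m/8$ values of $k$. A block that is not opened has $p_i\le1/8$.

**Lemma B.2.** *If $x$ does not open block $N$, then $\|\nabla F_\theta(x)\|\ge\sin(\pi/64)/\sqrt3$.*

*Proof.* View $F_\theta$ as a function of the $c_{ik}$. Since $|u_{i+1}|\le1$,

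$$m\frac{\partial F_\theta}{\partial c_{ik}}=a_i+\Psi'(p_i^+)\chi'(c_{ik})(1+u_{i+1})+\Psi'(p_i^-)\chi'(-c_{ik})(1-u_{i+1})\ge a_i,$$

where the last two terms are absent for $i=N$. By the chain rule, for every $i$,

$$\|\nabla F_\theta\|^2\ge\frac{a_i^2}m\sum_k(1-c_{ik}^2).$$

Let $i$ be the first index with $\max\{p_i^+,p_i^-\}<1/3$. It exists because $p_N\le1/8$, and its minimality gives $a_i\ge1$. Since $p_i<2/3$, at least $m/3$ coordinates of block $i$ have $|c_{ik}|<\cos(\pi/64)$. ∎

**Lemma B.3.** *There are fixed maps $\mathcal G_i$ such that $\nabla f_\theta(x;z)=\mathcal G_i(x,\theta_{<i},z_{\le i})$ whenever $x$ opens none of the blocks $i,\dots,N$.*

*Proof.* Near such a point, $p_j<1/6$ for all $j\ge i$. So $f_\theta$ is locally unchanged if we replace $p_j^\pm$ by $0$ for all $j\ge i$. After this replacement, all terms of index greater than $i$ vanish and $\Lambda_i=1$. The term $a_iu_i$ in $F_\theta$ then cancels against $-a_iu_i$ in (5). What remains depends only on $x$, $\theta_{<i}$ and $z_{\le i}$. Let $\mathcal G_i$ be its gradient. ∎

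*Proof of Lemma 4.1.* Draw $\theta$ uniformly. By Markov's inequality, $K_T\le Nn$ with probability at least $3/4$. Condition on redraw times with this property, and on the algorithm's coins. Both are independent of $\theta$ and of the values drawn.

Define the *stage* of time $t\le T$ as $i(t)=\lceil K_t/n\rceil\le N$. Treat the output as a query $w_{T+1}$, with $i(T+1)=i(T)$. Consider a simulated run in which query $t$ is answered by $\mathcal G_{i(t)}$. Call query $t$ *early* if it opens a block $j\ge i(t)$. By Lemma B.3 and induction, if the simulated run has no early query, it coincides with the real run.

Fix $t$ and write $i=i(t)$. In the simulated run, $w_t$ is a function of:

- $\theta_{<i}$ and the blocks of index less than $i$ in all draws;
- block $i$ of the $n$ draws numbered $(i-1)n+1,\dots,in$.

For $j>i$, the query is therefore independent of $\theta_j$. For a fixed value of $x_{jk}$, at most two of the 32 phases give $|c_{jk}|>\cos(\pi/32)$. By Hoeffding's inequality, $w_t$ opens block $j$ with probability at most $e^{-m/128}$.

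For $j=i$, let $\mathbb P_0$ be the law under which the $nm$ entries in the second item are uniform and independent of everything else. Under $\mathbb P_0$, the same bound $e^{-m/128}$ holds. The likelihood ratio of the true law to $\mathbb P_0$ has second moment $(1+2\beta^2)^{nm}\le e^{m/256}$. By Cauchy–Schwarz,

$$\mathbb P(w_t\text{ opens block }i)\le\big(e^{m/256}e^{-m/128}\big)^{1/2}=e^{-m/512}.$$

A union bound shows that an early query occurs with probability at most $N(T+1)e^{-m/512}\le1/4$. Removing the conditioning, with probability at least $1/2$ the real output does not open block $N$. Lemma B.2 and averaging over $\theta$ give a fixed problem with expected error at least $c_0$. Lemma B.1 places it in the stated class. ∎

## C. Proof of Lemma 4.2

Replacing $N$ by $N+1$ changes only constants, so assume $T\le(N-1)n$. Let $v_1,\dots,v_N\in\mathbb R^d$ be orthonormal. Write $y_j=\langle v_j,x\rangle$ and $x^\perp=x-\sum_jy_jv_j$.

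**The objective.** Fix a smooth function $h$ that is supported in $[-1,5/2]$, is non-decreasing on $(-\infty,2]$, and has $h'\ge3$ on $[-1/2,2]$. With $\delta=1-S_{3,4}$, let

$$H=\sum_ih(y_i)\,\Xi\Big(\sum_{j<i}\delta(y_j)^2\Big).$$

Near any point, only the first index with $y_i<3$ can contribute. So $H$ is tame by Lemma A.1. Let $C_1$ bound $|H|$ and $\|\nabla H\|$.

Let $\phi(y)=y\,(1-S_{1/2,1}(y))$ and define

$$Q=\|x^\perp\|^2+\sum_j\phi(y_j)^2,\qquad G=\Xi(Q/B).$$

We have $\|\nabla Q\|\lesssim\sqrt Q$ and $\|\nabla^2Q\|\lesssim1$, so $\|\nabla G\|\lesssim B^{-1/2}$. Fix an absolute constant $B\ge4$ for which $C_1\|\nabla G\|\le1/4$. Then $G$ is tame.

Fix a smooth non-decreasing function $W$ that vanishes on $(-\infty,1]$, is constant on $[5,\infty)$, and has $W'\ge C_1+5$ on $[2,4]$. Set

$$U=\sum_jW(y_j)+GH,\qquad\omega=\Xi\Big(\frac{\|x\|^2}{B'N}\Big),\qquad F=\tfrac12\|x\|^2-\omega U .$$

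We have $|U|\lesssim N$, $\|\nabla U\|\lesssim\sqrt N$ and $\|\nabla^2U\|\lesssim1$. Uniformly in $B'\ge1$, we also have $\|\nabla\omega\|\lesssim N^{-1/2}$ and $\|\nabla^2\omega\|\lesssim1/N$. Hence $F$ is $O(1)$-smooth, $F(0)-\inf F\lesssim N$, and $\|\nabla(\omega U)\|\le C_2\sqrt N$ with $C_2$ independent of $B'$. Take $B'=2(C_2+1)^2$.

**Lemma C.1.** *If $\|x\|^2\ge B'N/2$ or $y_N<1/2$, then $\|\nabla F(x)\|>1/4$.*

*Proof.* In the first case, $\|\nabla F\|\ge\|x\|-C_2\sqrt N\ge1$. Otherwise $\omega=1$ near $x$. Suppose that $\|\nabla F\|\le1/4$. Then $g=\nabla F+H\nabla G$ has norm at most $1/2$, and its components are

$$g^\perp=x^\perp,\qquad g_j=y_j-W'(y_j)-G\,\partial_{y_j}H .$$

No $y_j$ lies in $[2,4]$, as that would give $g_j\le-1$. Let $i$ be the first index with $y_i<2$. All earlier coordinates exceed $4$, so $H=h(y_i)$ near $x$. Thus $-1/2\le g_i\le y_i$, which implies $\phi(y_i)^2\le1$.

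For $j\ne i$, either $y_j\ge1$ and $\phi(y_j)=0$, or $g_j=y_j$. Therefore $Q\le1+\|g\|^2\le B/2$, and $G=1$. But then $g_i\le2-3=-1$, a contradiction. ∎

Let $F_i$ be the function built in the same way from $v_1,\dots,v_i$ alone, with the same $\omega$. In particular, $F_0=\frac12\|x\|^2$. Denote its ingredients by $G_i$ and $H_i$. The difference

$$F_{i-1}-F_i=\omega\big(W(y_i)+G_iH_i-G_{i-1}H_{i-1}\big)$$

is tame, so $\|\nabla F_i-\nabla F_{i-1}\|\le C_3$ for an absolute constant $C_3$.

Let $\Pi_i$ project onto the orthogonal complement of $v_1,\dots,v_{i-1}$, and let $\alpha=1/(3\sqrt B)$. Call $x$ *$i$-generic* if either $\|x\|^2>B'N$, or

$$|y_i|\le\alpha\|\Pi_ix\|\quad\text{and}\quad|y_j|<1/2\ \text{ for all }j>i.$$

**Lemma C.2.** *If $x$ is $i$-generic, then $\nabla F(x)=\nabla F_i(x)$.*

*Proof.* If $\|x\|^2>B'N$, then $\omega=0$ near $x$. Otherwise, near $x$ we have $W(y_j)=0$ and $\phi(y_j)=y_j$ for all $j>i$, so $G=G_i$.

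If $|y_i|<1/2$, then $\delta(y_i)=1$ nearby, and so $H=H_i$ nearby. If $|y_i|\ge1/2$, then

$$Q\ge\|\Pi_ix\|^2-y_i^2\ge(9B-1)/4>B,$$

and so $G=0$ nearby. In both cases $F=F_i$ near $x$. ∎

*Proof of Lemma 4.2.* Let $d\ge2N$, and draw the frame $(v_j)$ uniformly. We first add independent noise $\xi_t\sim\mathcal N(0,\varsigma^2I/d)$ to the gradients, where $\varsigma^2=8nC_3^2/\alpha^2$.

Let $i(t)=\lceil t/n\rceil$, and treat the output as query $T+1$ with $i(T+1)=i(T)\le N-1$. Simulate a run in which query $t$ is answered by $\nabla F_{i(t)}(w_t)+\xi_t$. By Lemma C.2, it equals the real run if every $w_t$ is $i(t)$-generic.

We use the spherical cap bound: if $v$ is uniform on the unit sphere of $\mathbb R^k$ and $u$ is a unit vector, then $\mathbb P(|\langle v,u\rangle|\ge a)\le2e^{-ka^2/2}$ (Ball, 1997, Lemma 2.2).

Fix $t$ and let $i=i(t)$. The simulated query depends on the frame only through $v_{\le i}$. So for $j>i$,

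$$\mathbb P\big(\|w_t\|^2\le B'N,\ |\langle v_j,w_t\rangle|\ge1/2\big)\le2e^{-d/(16B'N)} .$$

Next, let $\mathbb P_0$ be the law under which stage $i$ is answered using $F_{i-1}$. Under $\mathbb P_0$, the query is independent of $v_i$ given $v_{<i}$. Hence

$$\mathbb P_0\big(|\langle v_i,w_t\rangle|>\alpha\|\Pi_iw_t\|\big)\le2e^{-d\alpha^2/4}.$$

Up to the end of stage $i$, the two laws differ in at most $n$ Gaussian answers, each shifted by at most $C_3$. Conditioning successively, the likelihood ratio has second moment at most $e^{nC_3^2d/\varsigma^2}=e^{d\alpha^2/8}$. By Cauchy–Schwarz, the same event has probability at most $\sqrt2\,e^{-d\alpha^2/16}$ in the simulated run.

As $d\to\infty$, all queries are therefore generic with probability tending to one. On that event, Lemma C.1 gives $\|\nabla F(\hat w)\|>1/4$.

It remains to make the noise bounded and finitely supported. Draw $S$ independent copies $\xi^1,\dots,\xi^S$ of the Gaussian noise, each conditioned to have norm at most $2\varsigma$. Let the data be i.i.d. uniform on $\Omega=\{\pm\xi^1,\dots,\pm\xi^S\}$, and set $f(w;z)=F(w)+\langle z,w\rangle$. This noise is centered, independent of $w$, and of norm $O(\sqrt n)$.

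Averaged over $\Omega$, the $T$ samples are within total variation distance $T^2/S+T\,\mathbb P(\|\xi_1\|>2\varsigma)$ of the Gaussian ones. This distance tends to zero as $S,d\to\infty$. Hence some fixed frame and set $\Omega$ force expected error at least $1/8$. ∎
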